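# Padded Conformal Robustness Control: Exact Robustness at the Minimax Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust decision comes with a risk certificate that its loss should exceed with probability at most $\alpha$. Conformal Robustness Control (CRC), due to Hu, Tan, Zou, Bao and Ren (2026), learns both by minimizing the average certificate under an empirical robustness constraint. Its main guarantee assumes a bounded density, leaves a robustness gap, and compares the result with an oracle held to a stricter level. We show that adding a small random padding to the certificate removes the density assumption and improves the rate. For bounded losses, the padded procedure is exactly robust in finite samples and competes with the oracle at the nominal level. Its excess certificate is bounded by an explicit functional of the parameter space, and we prove a matching minimax lower bound, up to universal constants, for *every* totally bounded parameter space. For metric entropy $\epsilon^{-p}$ with $p>1$, the error improves from $n^{-1/(2+p)}$ to $n^{-1/(1+p)}$. Without a density bound, non-randomized policies cannot achieve this improvement.

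## 1 Introduction

An investor who chooses a portfolio usually wants a bound on its loss as well. More generally, a decision-maker sees a covariate $X$, takes a decision $z$, and announces a risk certificate $r$ before the outcome $Y$ is revealed. For a loss function $\phi$, robustness at level $1-\alpha$ means

$$\mathbb P\{\phi(Y,z)\le r\}\ge 1-\alpha. \tag{1}$$

Subject to (1), the expected certificate should be small.

Conditional Robust Optimization (Chenreddy et al., 2022) obtains $z$ and $r$ from a minmax problem over a prediction set. Hu et al. (2026) proposed to fit the parameter $\theta\in\Theta$ of this set under the empirical version of (1). They assume Lipschitz dependence on $\theta$, with overall constant $L$, and a bound $\rho$ on the density of the loss minus the certificate. Their Theorem 3.2 gives, with probability $1-1/n$ over $n$ observations, robustness $1-\alpha-\Delta_n$, where

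$$\Delta_n=5\sqrt{\frac{\log(2n\,\mathcal N(1/n))}{2n}}+\frac{4L\rho}{n} \tag{2}$$

and $\mathcal N(\epsilon)$ is the covering number of $\Theta$. Their Theorem 3.3 bounds the excess certificate by a quantity of the same order, relative to the oracle at the stricter level $1-\alpha+\Delta_n$. Their Theorem 4.1 restores (1) by sample splitting and a search over labels, but its efficiency analysis assumes a bound on the calibrated thresholds.

The density assumption is substantive. Without it, an arbitrarily small change of $\theta$ can alter many failure indicators. Such a change can only create failures of small size, however, and a small increase of the certificate repairs them. We use this observation at all scales at once, adding small paddings often and large paddings rarely. We make three contributions.

(1) We prove a uniform inequality that bounds the failure probability of a padded certificate by the empirical failure rate of the unpadded one. It yields robustness and optimality guarantees with no density assumption, at faster rates than (2), against the oracle at the nominal level.

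(2) For losses bounded above, we obtain exact robustness, both marginally and with high probability conditionally on the data. No sample splitting or search over labels is needed, and the decision itself is never randomized.

(3) We prove that the price of this conditional guarantee is minimax optimal for every parameter space, sample size and level $\alpha\le1/2$. The lower bound applies to all procedures and holds already for portfolio problems with ball-shaped prediction sets. A second lower bound shows that randomization is necessary.

Table 1 compares the guarantees.

| | Density bound | Robustness | Oracle level | Error, cube in $\mathbb R^d$ | Error, $\log\mathcal N(\epsilon)\asymp\epsilon^{-p}$, $p>1$ |
|---|---|---|---|---|---|
| Hu et al. (2026) | needed | $1-\alpha-$error | $1-\alpha+$error | $\sqrt{d\log n/n}$ | $n^{-1/(2+p)}$ |
| Theorems 3.2 and 3.3 below | not needed | $1-\alpha-$error | $1-\alpha$ | $\sqrt{(d+\log n)/n}$ | $n^{-1/(1+p)}$ |
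| Theorem 4.1 below (bounded loss) | not needed | $1-\alpha$ | $1-\alpha$ | $\sqrt{(d+\log n)/n}$ | $n^{-1/(1+p)}$ |

Table 1: Guarantees at confidence $1-O(1/n)$, with other constants fixed. The last entry of the first row uses the best covering radius in the proof of Hu et al.; the bound (2) itself diverges there. The last row is minimax optimal.

## 2 Related Works

Kiyani et al. (2025) formulated the minimization of expected certificates under (1), and Bai et al. (2022) studied constrained learning of prediction sets. Chen et al. (2026) learn polyhedral sets and recalibrate them on fresh data. They compete with a nominal-level oracle, assuming finite VC dimension and a *lower* bound on a score density. Bao et al. (2026) give inclusion and excess-risk bounds for optimized feasible sets. Lan et al. (2026) obtain finite-sample feasibility by interpolating between a pretrained rule and a safe rule, with optimality along that path. Angelopoulos (2026) and Aldirawi et al. (2026) treat non-monotone risks. Hu et al. (2026, Appendix D) also give bounds for VC classes. We assume neither a density bound nor finite VC dimension, which Lipschitz continuity does not imply.

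For Lipschitz chance constraints, Luedtke and Ahmed (2008) avoid density assumptions with a fixed margin and a cover at one scale. Theorem 5.2 shows that this approach cannot reach our rates. When densities are bounded, chaining for indicators is well understood (Ossiander, 1987; Andersen et al., 1988; Bartl and Mendelson, 2023), and Theorem 3.2(ii) is a bound of that familiar kind. To our knowledge, the random padding inequality and the minimax characterization are new. Their proofs borrow several ideas: averaging over a random chain (Audibert and Bousquet, 2007), offsetting a variance term by a negative drift (Liang et al., 2015), greedy partitioning (Talagrand, 1996), and the second-moment analysis of a path planted in a tree (Arias-Castro et al., 2008). Mixing with a safe rule is also a standard device.

## 3 Prediction Set Optimization with Padded Certificates

### 3.1 Problem Setup

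Let $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d. from a law $P$ on $\mathcal X\times\mathcal Y$, with empirical measure $P_n$. A parametrized prediction set $\mathcal U_\theta$ induces

$$z_\theta(x)=\arg\min_{z\in\mathcal Z}\max_{y\in\mathcal U_\theta(x)}\phi(y,z),\qquad r_\theta(x)=\max_{y\in\mathcal U_\theta(x)}\phi(y,z_\theta(x)).$$

The sets may extend beyond the range $\mathcal Y$ of the label, as ellipsoids do when labels are bounded. Write $V_\theta(x,y)=\phi(y,z_\theta(x))-r_\theta(x)$.

A *policy* $\pi$ maps $x$ to a possibly random pair $(z,r)$. For a fresh observation, set

$$\mathrm{Fail}(\pi)=\mathbb P\{\phi(Y,z)>r\},\qquad \mathrm{Cert}(\pi)=\mathbb E[r].$$

Both quantities average over the policy's own randomness. For a learned policy, both are conditional on the training stage. We identify $\theta$ with the policy $(z_\theta,r_\theta)$. The benchmark is

$$\mathrm{OPT}(\alpha)=\min\{\mathrm{Cert}(\theta):\theta\in\Theta,\ \mathrm{Fail}(\theta)\le\alpha\}, \tag{3}$$

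with value $+\infty$ if no parameter is feasible. Like Hu et al., we take feasible problems to have solutions, measurable in the data.

The space $\Theta$ is totally bounded in a norm $\|\cdot\|$, and $\mathcal N(\epsilon)$ is the least number of closed $\epsilon$-balls centered in $\Theta$ that cover it. Throughout, $\delta\in(0,1/e]$ is a confidence parameter and $c,C$ are positive universal constants.

**Condition 3.1.** *For all $(x,y)\in\mathcal X\times\mathcal Y$, the maps $\theta\mapsto V_\theta(x,y)$ and $\theta\mapsto r_\theta(x)$ are $L$-Lipschitz, and $|r_\theta(x)|\le B$.*

Condition 3.1 of Hu et al. implies this, with $L=L_\phi L_z+L_r$ and $B=B_r$ in their notation. Put $D(\theta,\theta')=L\|\theta-\theta'\|$ and $\mathsf B(\theta,t)=\{\theta'\in\Theta:D(\theta,\theta')\le t\}$.

**Definition 3.1 (Padding functional).** *For a finitely supported probability measure $\mu$ on $\Theta$, let $H_\mu(\theta,t)=\log\frac{1}{\delta\,\mu(\mathsf B(\theta,t))}\in[1,\infty]$. For $\alpha\in(0,1]$ and $b>0$, define*

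$$\Gamma(\alpha,b)=\inf_\mu\sup_{\theta\in\Theta}\int_0^1\min\left\{1,\sqrt{\frac{H_\mu(\theta,bu)}{n\alpha u}}\right\}du. \tag{4}$$

The functional takes values in $(0,1]$ and is nonincreasing in $\alpha$. The substitution $t=bu$ shows that $b\,\Gamma(\alpha,b)$ is nondecreasing in $b$.

### 3.2 Empirical Optimization with Random Padding

Before seeing the data, fix a maximal padding $b>0$ and a measure $\mu$. For $j\ge0$, let $t_j=2^{-j}b$ and

$$h_j(\theta)=\log\frac{2^{j+2}}{\delta\,\mu(\mathsf B(\theta,t_j/4))^2},\qquad \eta_j(\theta)=\min\left\{1,\sqrt{\frac{2^jh_j(\theta)}{n\alpha}}\right\},\qquad \gamma=\sup_{\theta}\sum_{j\ge0}2^{-j}\eta_j(\theta). \tag{5}$$

The sequence $\eta_j(\theta)$ is nondecreasing, so $2\eta_0(\theta)\le\gamma\le2$. We call $\mu$ *admissible* if $\gamma\le17\,\Gamma(\alpha,b)$. Admissible measures always exist (Lemma A.1).

With $U$ uniform on $[0,1]$ and independent of everything else, define the padding

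$$T_\theta=\sum_{j\ge1}t_j\,\mathbb 1\{U\le\eta_j(\theta)\},\qquad\text{so that}\quad 0\le T_\theta\le b,\quad \mathbb E[T_\theta]\le b\gamma. \tag{6}$$

The *padded policy* $\pi_\theta$ takes the decision $z_\theta(x)$ and announces $r_\theta(x)+T_\theta$. We fit the parameter by the CRC program at a slightly relaxed level:

$$\hat\theta\in\arg\min_{\theta\in\Theta}P_nr_\theta\quad\text{s.t.}\quad P_n\{V_\theta>0\}\le\alpha(1+\gamma). \tag{7}$$

### 3.3 Theoretical Results

All our upper bounds follow from one inequality. Proofs are given in Appendix B.

**Theorem 3.1 (Padding inequality).** *Let $(V_\theta)_{\theta\in\Theta}$ be any family of measurable functions that is pointwise $L$-Lipschitz in $\theta$, and let $P$ be any distribution. There is a function $W\ge0$ of the sample, with $\mathbb P\{W>0\}\le\delta$ and $\mathbb E[W]\le\delta$, such that simultaneously for all $\theta\in\Theta$,*

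$$(1-\gamma/2)\,\mathbb P\{V_\theta>T_\theta\}\le P_n\{V_\theta>0\}+(1+W)\,\alpha\gamma. \tag{8}$$

*The probability on the left is over a fresh observation and $U$.*

The next condition is the density assumption of Hu et al. We need it only for statements about robustness without padding.

**Condition 3.2.** *For every $\theta$, the variable $V_\theta(X,Y)$ has a density bounded by $\rho$.*

**Theorem 3.2 (Robustness gap).** *Assume Condition 3.1, and let $\mu$ be admissible with $\gamma\le1$. With probability at least $1-\delta$, every $\theta$ feasible in (7) satisfies the following.*

*(i) $\mathrm{Fail}(\pi_\theta)\le\alpha(1+5\gamma)\le\alpha+C\alpha\,\Gamma(\alpha,b)$.*

*(ii) If Condition 3.2 holds and $b=\alpha/\rho$, then $\mathrm{Fail}(\theta)\le\alpha(1+6\gamma)\le\alpha+C\alpha\,\Gamma(\alpha,\alpha/\rho)$.*

Part (ii) covers the original CRC solution, since that solution is feasible in (7).

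**Theorem 3.3 (Optimality at the nominal level).** *Assume Condition 3.1, let $\mu$ be admissible with $\gamma\le1$, and suppose $\mathrm{OPT}(\alpha)<\infty$. With probability at least $1-3\delta$, problem (7) is feasible and*

$$\mathrm{Cert}(\hat\theta)\le\mathrm{OPT}(\alpha)+CB\,\Gamma(1,B),\qquad \mathrm{Cert}(\pi_{\hat\theta})\le\mathrm{Cert}(\hat\theta)+Cb\,\Gamma(\alpha,b).$$

To compare with (2), take $\delta=1/n$ and use in (4) the uniform measure on a minimal $1/n$-cover. Splitting the integral at $u=L/(bn)$ gives

$$\Gamma(\alpha,b)\le2\sqrt{\frac{\log(n\,\mathcal N(1/n))}{n\alpha}}+\frac{L}{bn}.$$

In particular, $\alpha\Gamma(\alpha,\alpha/\rho)\le\Delta_n$, and the leading term gains a factor $\sqrt\alpha$. With $b=\alpha B$, the padded policy has bounds of the form given by Hu et al., with $1/B$ in place of $\rho$, even if no density exists. The full integral gives faster rates.

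**Proposition 3.1 (Rates).** *(i) If $\Theta=[-R,R]^d$ with the supremum norm and $b\le LR$, then, with universal constants,*

$$\Gamma(\alpha,b)\asymp\min\left\{1,\sqrt{\frac{d\log(2LR/b)+\log(1/\delta)}{n\alpha}}\right\}.$$

*(ii) If $\log\mathcal N(\epsilon)\asymp\epsilon^{-p}$ as $\epsilon\to0$, with $0<p\ne1$, then, with constants depending only on $\Theta$, $L$ and $b$,*

$$\Gamma(\alpha,b)\asymp\min\left\{1,\ (n\alpha)^{-1/\max\{2,1+p\}}+\sqrt{\frac{\log(1/\delta)}{n\alpha}}\right\}.$$

## 4 Test-Time Decision with Exact Robustness

A known bound on the loss supplies a certificate that never fails. Announcing it occasionally closes the remaining gap.

**Condition 4.1.** *$\phi(y,z)\le B$ for all $y\in\mathcal Y$ and $z\in\mathcal Z$.*

After enlarging $B$ if necessary, this holds for portfolios with bounded returns. That is also the setting in which Hu et al. verify the Lipschitz property of the loss.

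---

**Algorithm 1** Pad-CRC

1. Set $b=B$, choose an admissible $\mu$, and compute $\gamma$ from (5).
2. If $\gamma\ge1/4$ or (7) is infeasible, return any fixed decision with certificate $B$.
3. Otherwise solve (7). At the test point $X_{n+1}$, take the decision $\hat z=z_{\hat\theta}(X_{n+1})$.
4. Toss an independent coin. With probability $4\gamma$ announce $\hat r=B$, and otherwise announce $\hat r=\min\{B,\ r_{\hat\theta}(X_{n+1})+T_{\hat\theta}\}$.

---

**Theorem 4.1 (Exact robustness and optimality).** *Assume Conditions 3.1 and 4.1. For every $P$ and $n$, the policy $\hat\pi$ of Algorithm 1 satisfies the following.*

*(i) For an independent test observation from $P$, $\ \mathbb P\{\phi(Y_{n+1},\hat z)\le\hat r\}\ge1-\alpha$.*

*(ii) With probability at least $1-\delta$, $\ \mathrm{Fail}(\hat\pi)\le\alpha$.*

*(iii) With probability at least $1-3\delta$,*

$$\mathrm{Cert}(\hat\pi)\le\mathrm{OPT}(\alpha)+CB\,\Gamma(\alpha,B).$$

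**Remark 4.1.** Parts (i) and (ii) hold for any $\mu$ and any feasible point of (7), so they do not require global optimization. Part (iii) assumes no continuity of the oracle in the level. Such an assumption was suggested in Remark 3.2 of Hu et al. as a route to the nominal-level comparison.

## 5 Minimax Lower Bounds

A *procedure* is any possibly randomized map from $\mathcal D_n$ to a policy whose certificates are at least $-B$. It need not use the given prediction sets. Some floor on certificates is necessary, since rare and very negative certificates would otherwise make the objective unbounded below.

By a *portfolio instance* we mean a problem with a constant covariate, loss $\phi(y,z)=-y^\top z$ on a probability simplex, $|\phi|\le B$, and Euclidean balls as prediction sets. Proofs for this section are given in Appendix C.

**Theorem 5.1 (Lower bound for every parameter space).** *Fix any totally bounded $\Theta$, and any $L>0$, $0<b\le B$, $0<\alpha\le1/2$ and $n\ge1$. Write $\Gamma=\Gamma(\alpha,b)$. There are a portfolio instance indexed by $\Theta$ and a finite family of distributions satisfying Conditions 3.1 and 4.1, and Condition 3.2 with $\rho=800\alpha/b+1/B$, with the following property. For every procedure, under some distribution in the family, with probability at least $\sqrt\delta/4$,*

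$$\mathrm{Fail}(\hat\pi)>\alpha+c\alpha\Gamma\qquad\text{or}\qquad \mathrm{Cert}(\hat\pi)>\mathrm{OPT}(\alpha-c\alpha\Gamma)+cb\Gamma.$$

Take $b=B$, and note that $\sqrt\delta/4>4\delta$ when $\delta<1/256$. Theorems 4.1 and 5.1 then give our main conclusion.

**Corollary 5.1 (Minimax price of exact robustness).** *Let $\alpha\le1/2$ and $\delta<1/256$. Let $\mathcal E$ be the infimum of all $\varepsilon$ such that every problem indexed by $\Theta$ and satisfying Conditions 3.1 and 4.1 admits a procedure with*

$$\inf_P\ \mathbb P\big\{\mathrm{Fail}(\hat\pi)\le\alpha,\ \ \mathrm{Cert}(\hat\pi)\le\mathrm{OPT}(\alpha)+\varepsilon\big\}\ge1-4\delta.$$

*Then $cB\,\Gamma(\alpha,B)\le\mathcal E\le CB\,\Gamma(\alpha,B)$. The same bounds hold if $P$ is restricted by Condition 3.2 with any $\rho\ge401/B$.*

Thus a density bound does not lower the price of exact robustness. Forbidding randomization raises it.

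**Theorem 5.2 (Non-randomized policies).** *Take parameters as in Theorem 5.1, and let*

$$g=c\min\left\{\alpha,\sqrt{\alpha\log(\mathcal N(b/L)/\delta)/n}\right\}.$$

*There are a portfolio instance and a finite family satisfying the same conditions, with the following property. For every procedure that outputs a non-randomized policy, under some distribution in the family, with probability at least $\sqrt\delta/4$,*

$$\mathrm{Fail}(\hat\pi)>\alpha+g\qquad\text{or}\qquad\mathrm{Cert}(\hat\pi)>\mathrm{OPT}(\alpha-g)+b/64.$$

With $b=B$, exact training-conditional robustness costs such a procedure a constant for every $n$. Allowing a gap does not recover our rates. If $\log\mathcal N(\epsilon)\asymp\epsilon^{-p}$ and no density bound is imposed, the choice $b\asymp n^{-1/(2+p)}$ forces the gap or the excess certificate to be of order at least $n^{-1/(2+p)}$.

## 6 Conclusion and Discussion

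Random padding removes the density assumption from the theory of CRC. For bounded losses it gives exact robustness at a price that is optimal on every parameter space. Three limits remain. First, the lower bound concerns the hardest Lipschitz family on a given space and uses many assets, so particular families may be easier. Second, the results are statistical: we have not optimized constants or run experiments, and (7) is still nonconvex. Third, for $b$ much smaller than $B$, we do not show that the term $B\,\Gamma(1,B)$ in Theorem 3.3 is necessary.

## References

- Aldirawi, T., Li, Y. and Guo, W. (2026). Conformal risk control under non-monotone losses: theory and finite-sample guarantees. arXiv:2604.01502.
- Andersen, N. T., Giné, E., Ossiander, M. and Zinn, J. (1988). The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. *Probab. Theory Related Fields* 77.
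- Angelopoulos, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.
- Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
- Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8.
- Bai, Y., Mei, S., Wang, H., Zhou, Y. and Xiong, C. (2022). Efficient and differentiable conformal prediction with general function classes. *ICLR*.
- Bao, Y., Min, Y., Ren, H. and Zou, C. (2026). Conformalized safe feasible sets in uncertain decision systems. arXiv:2609.24496.
- Bartl, D. and Mendelson, S. (2023). A uniform Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2312.06442.
- Chen, S., Zhou, W. and Zhu, S. (2026). Learning polyhedral conformal sets for robust optimization. arXiv:2605.08506.
- Chenreddy, A., Bandi, N. and Delage, E. (2022). Data-driven conditional robust optimization. *NeurIPS*.
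- Hu, Y., Tan, J., Zou, C., Bao, Y. and Ren, H. (2026). Conformal robustness control: a new strategy for robust decision. *ICLR*.
- Kiyani, S., Pappas, G., Roth, A. and Hassani, H. (2025). Decision theoretic foundations for conformal prediction: optimal uncertainty quantification for risk-averse agents. *ICML*.
- Lan, H., Wang, T. and Lam, H. (2026). Pretrain-then-calibrate: enhancing optimality-feasibility tradeoff in chance-constrained contextual optimization. arXiv:2612.37981.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Luedtke, J. and Ahmed, S. (2008). A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.* 19.
- Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15.
- Talagrand, M. (1996). Majorizing measures: the generic chaining. *Ann. Probab.* 24.
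- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Properties of the Padding Functional

Write $I_\mu(\theta)$ for the integral in (4). Its integrand is nonincreasing in $u$, and

$$I_\mu(\theta)\ge\min\{1,\sqrt{\log(1/\delta)/(n\alpha)}\}. \tag{9}$$

**Lemma A.1.** *For every $\mu$, $\gamma\le16\sup_\theta I_\mu(\theta)$. Hence admissible measures exist.*

*Proof.* We have $h_j(\theta)\le2H_\mu(\theta,t_{j+2})+(j+2)$, and $x\mapsto\min\{1,\sqrt x\}$ is subadditive. Comparing the $j$th term with the integral over $(2^{-j-3},2^{-j-2}]$ gives

$$\sum_{j\ge0}2^{-j}\min\left\{1,\sqrt{2^{j+1}H_\mu(\theta,t_{j+2})/(n\alpha)}\right\}\le8I_\mu(\theta).$$

The terms $j+2$ contribute at most $\min\{1,(n\alpha)^{-1/2}\}\sum_j2^{-j/2}\sqrt{j+2}\le8I_\mu(\theta)$, by (9). $\square$

*Proof of Proposition 3.1.* We first show that

$$\sup_{0<u\le1}\min\left\{u,\sqrt{\frac{u\log(\mathcal N(2bu/L)/\delta)}{n\alpha}}\right\}\le\Gamma(\alpha,b)\le C\int_0^1\min\left\{1,\sqrt{\frac{\log(\mathcal N(bu/L)/\delta)}{n\alpha u}}\right\}du. \tag{10}$$

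A maximal set with $D$-distances greater than $2bu$ has at least $\mathcal N(2bu/L)$ points. The balls of radius $bu$ around them are disjoint, so one has $\mu$-mass at most $1/\mathcal N(2bu/L)$. Integrating over $(0,u]$ at its center proves the left inequality.

For the right inequality, mix the uniform measures on minimal covers of $D$-radius $2^{-k}b$, $0\le k\le k_0$, with weights proportional to $2^{-k-1}$. For $2^{-k_0}\le u\le1$, this gives

$$H_\mu(\theta,bu)\le\log(\mathcal N(bu/(2L))/\delta)+\log(4/u).$$

The last term contributes at most $C\min\{1,(n\alpha)^{-1/2}\}$. Let $k_0\to\infty$ and rescale $u$ by $2$.

For (i), use $(R/\epsilon)^d\le\mathcal N(\epsilon)\le(2R/\epsilon)^d$ for $\epsilon\le R$, and take $u=1/4$ on the left of (10).

For (ii), the confidence term is matched by (9), which also settles the case of bounded $n\alpha$. The entropy term on the right is of order at most $\int_0^1\min\{1,(n\alpha)^{-1/2}u^{-(1+p)/2}\}du$. This is $O((n\alpha)^{-1/2})$ for $p<1$, matching (9). It is $O((n\alpha)^{-1/(1+p)})$ for $p>1$, matching the left side of (10) at $u=(n\alpha)^{-1/(1+p)}$. $\square$

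## B Proofs of the Results in Sections 3.3 and 4

### B.1 Proof of Theorem 3.1

**One event.** For a measurable set $E$, put

$$Z(E)=\frac{n\,(P(E)-P_n(E))_+^2}{2P(E)},$$

with $Z(E)=0$ if $P(E)=0$. The lower-tail Chernoff bound gives $\mathbb P\{Z(E)>x\}\le e^{-x}$, so $\mathbb E e^{Z(E)/2}\le2$. For every $\eta>0$, the arithmetic-geometric mean inequality gives

$$(1-\eta)P(E)\le P_n(E)+\frac{Z(E)}{2n\eta}. \tag{11}$$

**The variable $W$.** Let $A_j(\vartheta)=\{V_\vartheta>3t_j/4\}$ for $j\ge0$, and $A_{-1}(\vartheta)=\emptyset$. Define

$$S=\sum_{j\ge0}2^{-j-2}\iint\exp\left\{\tfrac12Z\big(A_j(\vartheta)\setminus A_{j-1}(\vartheta')\big)\right\}\mu(d\vartheta)\mu(d\vartheta'),\qquad W=(\log(\delta S))_+.$$

Then $\mathbb E S\le1$. Markov's inequality gives $\mathbb P\{W>0\}\le\delta$, and $W\le\delta S$ gives $\mathbb EW\le\delta$.

**A chain for $\theta$.** Fix the sample and $\theta$, and drop $\theta$ from $h_j$ and $\eta_j$. Let $J$ be the first index with $\eta_J=1$, which is finite. If $J=0$, then $\gamma=2$ and (8) is trivial.

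Otherwise, the balls $\mathsf B_j=\mathsf B(\theta,t_j/4)$ have positive mass for $0\le j<J$. Put $\mathsf B_{-1}=\Theta$, and draw independent points $\vartheta_j\sim\mu(\cdot\mid\mathsf B_j)$ for $-1\le j<J$. The Lipschitz property gives

$$\{V_\theta>t_j\}\subseteq A_j(\vartheta_j)\subseteq\{V_\theta>t_{j+1}\},\qquad 0\le j<J.$$

The sets $A_j(\vartheta_j)$ therefore increase with $j$. The layers $E_j=A_j(\vartheta_j)\setminus A_{j-1}(\vartheta_{j-1})$ are disjoint subsets of $\{V_\theta>0\}$.

Let $1\le j\le J$. Outside $A_{j-1}(\vartheta_{j-1})$ we have $V_\theta\le t_{j-1}$. If $U\le\eta_j$, then $T_\theta\ge\sum_{i\ge j}t_i=t_{j-1}$. So for $1\le j<J$, a point of $E_j$ fails with probability at most $1-\eta_j$. Since $\eta_J=1$, a point outside all layers never fails. Multiplying by $1-\eta_0$ and using (11),

$$(1-\eta_0)\,\mathbb P\{V_\theta>T_\theta\}\le\sum_{j=0}^{J-1}(1-\eta_j)P(E_j)\le P_n\{V_\theta>0\}+\sum_{j=0}^{J-1}\frac{Z(E_j)}{2n\eta_j}. \tag{12}$$

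**Averaging over the chain.** By Jensen's inequality and $\mathsf B_j\subseteq\mathsf B_{j-1}$,

$$\mathbb E_\vartheta\frac{Z(E_j)}2\le\log\mathbb E_\vartheta e^{Z(E_j)/2}\le\log\frac{2^{j+2}S}{\mu(\mathsf B_j)^2}\le h_j+W\le(1+W)h_j.$$

For $j<J$, definition (5) gives $h_j/(n\eta_j)=\alpha2^{-j}\eta_j$. The last sum in (12) thus has average at most $(1+W)\alpha\gamma$. Since $\eta_0\le\gamma/2$, inequality (8) follows. $\square$

### B.2 Proof of Theorem 3.2

For every $\theta$ feasible in (7), Theorem 3.1 gives

$$\mathrm{Fail}(\pi_\theta)\le\alpha\,\frac{1+(2+W)\gamma}{1-\gamma/2}. \tag{13}$$

When $W=0$ and $\gamma\le1$, the right side is at most $\alpha(1+5\gamma)$. This proves (i). Under Condition 3.2, independence of $T_\theta$ gives

$$\mathrm{Fail}(\theta)-\mathrm{Fail}(\pi_\theta)=\mathbb P\{0<V_\theta\le T_\theta\}\le\rho\,\mathbb E[T_\theta]\le\rho b\gamma=\alpha\gamma,$$

which proves (ii). $\square$

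### B.3 Proof of Theorem 3.3

We first control the objective uniformly. Attach to each observation an independent $\zeta$ uniform on $[-B,B]$, and let $V'_\theta=r_\theta(X)-\zeta$. Apply Theorem 3.1 to this family with $(\alpha,b)=(1,B)$ and an admissible measure. Denote the resulting quantities by $\gamma',T'_\theta,W'$.

The density of $V'_\theta$ is at most $1/(2B)$, so $\mathbb P\{0<V'_\theta\le T'_\theta\}\le\gamma'/2$. Hence (8) gives, for all $\theta$,

$$\frac{Pr_\theta+B}{2B}=\mathbb P\{V'_\theta>0\}\le P_n\{V'_\theta>0\}+(2+W')\gamma'.$$

Take expectations over the auxiliary variables, given $\mathcal D_n$. The empirical term becomes $(P_nr_\theta+B)/(2B)$. By Markov's inequality, $\mathbb E[W'\mid\mathcal D_n]\le1$ with probability at least $1-\delta$. On that event,

$$\sup_\theta(P-P_n)r_\theta\le6B\gamma'\le102B\,\Gamma(1,B). \tag{14}$$

Now let $\theta^*$ attain (3). Since $2\eta_0\le\gamma\le1$, we have $n\alpha\gamma^2\ge4\log(1/\delta)$. By the upper-tail Chernoff bound, $\theta^*$ is infeasible in (7) with probability at most $e^{-n\alpha\gamma^2/3}\le\delta$. By Hoeffding's inequality and (9), with probability at least $1-\delta$,

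$$(P_n-P)r_{\theta^*}\le\min\{2B,\ B\sqrt{2\log(1/\delta)/n}\}\le2B\,\Gamma(1,B).$$

On the intersection of the three good events, $P_nr_{\hat\theta}\le P_nr_{\theta^*}$. Together with (14), this gives $\mathrm{Cert}(\hat\theta)\le\mathrm{OPT}(\alpha)+104B\,\Gamma(1,B)$. The bound for $\pi_{\hat\theta}$ follows from (6). $\square$

### B.4 Proof of Theorem 4.1

The certificate $B$ never fails. If $\gamma\ge1/4$, its excess over $\mathrm{OPT}(\alpha)$ is at most $2B\le8B\gamma$, and all claims follow.

Let $\gamma<1/4$. Truncation at $B$ creates no failures. Whether or not (7) is feasible, (13) therefore gives

$$\mathrm{Fail}(\hat\pi)\le\alpha\,\frac{(1-4\gamma)(1+(2+W)\gamma)}{1-\gamma/2}.$$

The right side is increasing and affine in $W$. At $W=1$ it is at most $\alpha$, because $(1-4\gamma)(1+3\gamma)\le1-\gamma$. Now $\mathbb EW\le1$ proves (i), and $\mathbb P\{W>0\}\le\delta$ proves (ii).

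Claim (iii) is trivial if $\mathrm{OPT}(\alpha)=\infty$. Otherwise, on the event of Theorem 3.3,

$$\mathrm{Cert}(\hat\pi)\le(1-4\gamma)(\mathrm{Cert}(\hat\theta)+B\gamma)+4\gamma B\le\mathrm{Cert}(\hat\theta)+9B\gamma.$$

Conclude using $\gamma\le17\,\Gamma(\alpha,B)$ and $\Gamma(1,B)\le\Gamma(\alpha,B)$. $\square$

## C Proofs of the Results in Section 5

We extract a tree from $\Theta$, assign an asset to each node, and make the assets along one hidden path slightly safer. Throughout, let

$$s_j=16^{-j}b,\qquad w_j(h)=\min\left\{16^{-j},\sqrt{16^{-j}h/(n\alpha)}\right\}\qquad(j\ge0).$$

Each $w_j$ is nondecreasing and subadditive, and $w_j\le4^{i-j}w_i$ for $j\ge i$.

### C.1 Extracting a Separated Tree

Fix an integer $J\ge0$. A *separated tree* is a finite rooted tree in which every internal node has at least two children. Each non-root node $u$ carries a point $\theta_u\in\Theta$ and a level $j_u\in\{0,\dots,J\}$, subject to two rules.

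- Distinct siblings $u,u'$ have the same level, and $D(\theta_u,\theta_{u'})>s_{j_u}$.
- If $u'$ is a proper descendant of a non-root node $u$, then $j_{u'}>j_u$ and $D(\theta_u,\theta_{u'})\le s_{j_u}/8$.

Let $M_u$ be the number of children of the parent of $u$. Write $u\preceq v$ if $u$ is a non-root node on the path from the root to $v$, including $v$. The *value* of the tree is

$$\min_{\text{leaves }\ell}\ \sum_{u\preceq\ell}w_{j_u}(\log M_u)\le16/15.$$

The one-node tree has value $0$. Total boundedness bounds the numbers $M_u$. So only finitely many values occur, and all maxima below are attained.

**Lemma C.1.** *If $16^{-J}\le w_0(1)$ and $\tau$ is the largest value of a separated tree, then $\Gamma(\alpha,b)\le C\{\tau+w_0(\log(1/\delta))\}$.*

*Proof.* Put $s_{-1}=\infty$. Let $\Phi_j(\theta)\in[0,\tau]$ be the largest value of a tree with all levels at least $j$ and all points in $\mathsf B(\theta,2s_{j-1})$. If $j\le J$ and $\theta_1,\dots,\theta_M\in\mathsf B(\theta,s_{j-1})$ are pairwise more than $s_j$ apart, then

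$$\Phi_j(\theta)\ge w_j(\log M)+\min_i\Phi_{j+2}(\theta_i). \tag{15}$$

Indeed, for $M\ge2$, make the $\theta_i$ the level-$j$ children of a root, and graft onto each an optimal tree for $\Phi_{j+2}(\theta_i)$. The grafted points lie within $2s_{j+1}=s_j/8$ of $\theta_i$, and hence within $2s_{j-1}$ of $\theta$. For $M=1$, use the optimal tree for $\Phi_{j+2}(\theta_1)$ itself.

We next build nested partitions at levels $-1,0,\dots,J+1$. Level $-1$ has the single cell $\Theta$, with an arbitrary center. To split a cell of level $j-1$, choose a center maximizing $\Phi_{j+2}$ among its remaining points. Remove the remaining points within $s_j$ of that center as a new cell, and repeat. The process ends by total boundedness.

Fix $\theta$. Let $c_j$ be the center of its level-$j$ cell, and let $k_j$ be the rank of that cell in the order of removal. Apply (15) to the first $k_j$ centers. Since $c_{j+1}$ lies in the cell on which $c_j$ maximizes $\Phi_{j+2}$,

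$$\Phi_j(c_{j-1})\ge w_j(\log k_j)+\Phi_{j+2}(c_j)\ge w_j(\log k_j)+\Phi_{j+2}(c_{j+1}).$$

Summing over $0\le j\le J$ gives $\sum_jw_j(\log k_j)\le2\tau$.

Define $\mu$ by dividing the mass of each cell among its subcells in proportion to $k^{-2}$, where $k$ is the rank. Put the mass of each level-$J$ cell at its center. The level-$j$ cell of $\theta$ lies in $\mathsf B(\theta,2s_j)$ and has mass at least $\prod_{i\le j}(2k_i^2)^{-1}$. Thus

$$H_\mu(\theta,2s_j)\le\bar h_j:=\log(1/\delta)+\sum_{i=0}^j(1+2\log k_i).$$

Split the integral in (4) at the points $2\cdot16^{-j}$. The properties of $w_j$ give

$$I_\mu(\theta)\le2\cdot16^{-J}+32\sum_{j=1}^Jw_j(\bar h_j)\le2w_0(1)+\frac{128}3\Big[w_0(\log(1/\delta))+\sum_{i=0}^J\big(w_i(1)+2w_i(\log k_i)\big)\Big].$$

Since $\sum_iw_i(1)\le\frac43w_0(1)$ and $\log(1/\delta)\ge1$, the lemma follows. $\square$

### C.2 The Portfolio Instance

Take any separated tree, with root $o$ and value $\tau$. There is one asset for each node. Set

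$$m_j=\tfrac12\alpha16^{-j},\qquad a=\min\{B,\ b/(200\alpha)\},\qquad r_0=-B+a.$$

Note that $a\ge b/100$.

**Distributions.** Fix $p\in[\alpha/2,5\alpha/4]$. Draw a state $K$ as follows.

- $K=j$ with probability $m_j$, for $0\le j\le J$.
- $K=\mathrm{crash}$ with probability $p-\frac12\sum_jm_j\ge\alpha/5$.
- $K=\mathrm{calm}$ with the remaining probability $1-p-\frac12\sum_jm_j\ge1/5$.

Given $K$, draw independent coins $\xi_u\in\{0,1\}$, one for each node. Independently draw $\nu$ uniform on $[1/32,1/16]$ and $\nu'$ uniform on $[0,1]$. Let $u(v,j)$ be the node $u\preceq v$ of level $j$, or $o$ if there is none. The loss of asset $v$ is

$$-Y_v=r_0+\begin{cases}\frac{s_j}8(\xi_{u(v,j)}-\nu),&K=j,\\[2pt] \frac b8(1-\nu),&K=\mathrm{crash},\\[2pt] -a\nu',&K=\mathrm{calm}.\end{cases}$$

Let $\mathcal Y$ be the set of all such vectors. All losses lie in $[-B,B]$.

Under $P_{0,p}$, all coins are fair. If $\tau>0$, also define

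$$\beta_u=\tfrac18\min\left\{1,\sqrt{16^{j_u}\log M_u/(n\alpha)}\right\},\qquad G=\alpha\tau/16\le\alpha/15.$$

Since $m_{j_u}\beta_u=\frac\alpha{16}w_{j_u}(\log M_u)$, each leaf $\ell$ has a number $\lambda_\ell\in(0,1]$ with $\lambda_\ell\sum_{u\preceq\ell}m_{j_u}\beta_u=G$. Under $P_{\ell,p}$, for each $u\preceq\ell$, the coin $\xi_u$ has mean $1/2-\lambda_\ell\beta_u$ in state $K=j_u$. All other coins are fair. We allow procedures to observe $(K,\xi,\nu,\nu')$, which can only help them.

**Prediction sets.** Put $\psi_o\equiv1$ and, for $u\ne o$,

$$\psi_u(\theta)=\min\{1,\ (3-8D(\theta,\theta_u)/s_{j_u})_+\}.$$

This function equals $1$ within distance $s_{j_u}/4$ of $\theta_u$ and vanishes beyond $3s_{j_u}/8$. By the two rules for trees, siblings have disjoint supports, and $\psi_u=1$ on the support of each child of $u$. So for each $\theta$, the nodes with $\psi_u(\theta)>0$ form a path from the root, and only its last node can have $\psi_u(\theta)<1$.

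Define a portfolio by $z_{\theta,v}=\psi_v(\theta)-\sum_{u\text{ child of }v}\psi_u(\theta)$. It lies in the simplex and puts total weight $\psi_u(\theta)$ on the subtree of $u$. Let $\mathcal U_\theta$ be the Euclidean unit ball centered at $z_\theta/\|z_\theta\|_2-r_0\mathbf 1$. For $z$ in the simplex,

$$\max_{y\in\mathcal U_\theta}(-y^\top z)=r_0+\|z\|_2-z^\top z_\theta/\|z_\theta\|_2.$$

By Cauchy–Schwarz, the unique minimizer is $z_\theta$, and the certificate is $r_\theta=r_0$.

**Condition 3.1.** In the crash and calm states, $V_\theta$ does not depend on $\theta$. In state $j$,

$$V_\theta=\frac{s_j}8\Big(\xi_o-\nu+\sum_{u:j_u=j}\psi_u(\theta)(\xi_u-\xi_o)\Big).$$

At most one $\psi_u$ in the sum is positive. The sum therefore equals $(1-2\xi_o)\max\{\psi_u(\theta):j_u=j,\ \xi_u\ne\xi_o\}$, where an empty maximum is $0$. This is $8/s_j$-Lipschitz for $D$, so $V_\theta$ is $L$-Lipschitz in $\theta$.

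**Condition 3.2.** The noise $\nu$ bounds the contribution of state $j$ to the density of $V_\theta$ by $256m_j/s_j=128\alpha/b$. For all but at most one $j$, the weights $\psi_u(\theta)$ of level $j$ belong to $\{0,1\}$. In those states,

$$V_\theta\in\tfrac{s_j}8\big([-\tfrac1{16},-\tfrac1{32}]\cup[\tfrac{15}{16},\tfrac{31}{32}]\big),$$

and these sets are disjoint for different $j$. The numbered states thus contribute at most $256\alpha/b$ in total. The crash state contributes at most $320\alpha/b$. The calm state contributes at most $1/a\le1/B+200\alpha/b$. The density is therefore at most $800\alpha/b+1/B$.

**The oracle.** For a leaf $\ell$, the portfolio $z_{\theta_\ell}$ holds only asset $\ell$. Hence

$$\mathrm{OPT}(\alpha')=r_0\quad\text{under }P_{\ell,p}\text{ if }\alpha'\ge p-G,\quad\text{and under }P_{0,p}\text{ if }\alpha'\ge p. \tag{16}$$

The second statement also holds for the one-node tree.

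We now bound the performance of arbitrary portfolios. Say that $z$ *selects* a child $u$ of the root if it puts weight greater than $1/2$ on the subtree of $u$. Let $u_\ell$ be the child of the root on the path to $\ell$.

**Lemma C.2.** *Let $F(z)=p-G\,\mathbb 1\{z\text{ selects }u_\ell\}$ under $P_{\ell,p}$, and $F(z)=p$ under $P_{0,p}$. For every portfolio $z$ and every $t\ge-a$,*

$$\mathrm{Fail}(z,r_0+t)\ge F(z)-40\alpha t/b. \tag{17}$$

*If moreover $t\le s_J/64$, then $\mathrm{Fail}(z,r_0+t)\ge F(z)$.*

*Proof.* In state $j$, the portfolio loss is $r_0+\frac{s_j}8(\Xi-\nu)$, where $\Xi$ is a convex combination of independent coins. At most one of these coins is biased.

Suppose the fair coins have total weight at least $1/2$. By symmetry, their weighted sum is at least $1/4$ with probability at least $1/2$. Otherwise the biased coin $\xi_u$ has weight above $1/2$. Then $z$ selects $u_\ell$, and $\Xi\ge1/4$ with probability at least $1/2-\lambda_\ell\beta_u$. Therefore

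$$\mathbb P\{K=\mathrm{crash}\}+\sum_jm_j\min\big\{\tfrac12,\ \mathbb P(\Xi\ge\tfrac14\mid K=j)\big\}\ge F(z). \tag{18}$$

If $\Xi\ge1/4$ in state $j$, the loss exceeds $r_0+s_j/64$. In the crash state, it exceeds $r_0+b/16$. This proves the last claim.

For $t\ge0$, discard from (18) the states with $s_j<64t$. This removes at most $\frac{\alpha}{4b}\cdot\frac{16}{15}\cdot64t\le18\alpha t/b$. Discard the crash state only if $t>b/16$, which removes at most $5\alpha/4\le20\alpha t/b$. All remaining events are failures, so (17) holds.

For $-a\le t<0$, every event in (18) is a failure. The calm state adds probability at least $|t|/(5a)\ge40\alpha|t|/b$. $\square$

The next lemma shows that the data do not reliably reveal even the first edge of the hidden path.

**Lemma C.3.** *Suppose $\tau>0$. Let $\mathcal A_u$, indexed by the children of the root, be disjoint events determined by the sample and independent randomness. Then some leaf $\ell$ has $\mathbb P_{\ell,p}(\mathcal A_{u_\ell})<3/4$.*

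*Proof.* Let $\Lambda_\ell$ be the likelihood ratio of the sample under $P_{\ell,p}$ relative to $P_{0,p}$, and put $\epsilon=1/32$. The likelihood ratio of one observation is

$$1+\sum_{u\preceq\ell}2\lambda_\ell\beta_u\,\mathbb 1\{K=j_u\}(1-2\xi_u).$$

Under $P_{0,p}$, the variables $\mathbb 1\{K=j_u\}(1-2\xi_u)$ are centered and orthogonal, with variances $m_{j_u}$. Since $4nm_{j_u}\beta_u^2\le\epsilon\log M_u$,

$$\mathbb E_0[\Lambda_\ell\Lambda_{\ell'}]\le\Big(1+4\sum_{u\preceq\ell,\ u\preceq\ell'}m_{j_u}\beta_u^2\Big)^n\le\prod_{u\preceq\ell,\ u\preceq\ell'}M_u^\epsilon.$$

Run two independent walks from a node $v$ to the leaves, choosing children uniformly. Let $Q(v)$ be the expected product of $M_u^\epsilon$ over their common nodes strictly below $v$. We claim that $Q(v)\le1/(1-\epsilon)$. This is clear at a leaf. If $v$ has $M$ children, induction and $M^\epsilon\le1+\epsilon(M-1)$ give

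$$Q(v)\le1-\frac1M+\frac{M^\epsilon}{M(1-\epsilon)}\le\frac1{1-\epsilon}.$$

Now let $M\ge2$ be the number of children of the root. For such a child $u$, let $\bar\Lambda_u$ be the average of $\Lambda_\ell$ over the walk from $u$. Then $\mathbb E_0\bar\Lambda_u^2\le M^\epsilon/(1-\epsilon)$. Draw $\ell$ by the walk from the root. By Cauchy–Schwarz and disjointness,

$$\mathbb E_\ell\,\mathbb P_{\ell,p}(\mathcal A_{u_\ell})=\frac1M\sum_u\mathbb E_0[\bar\Lambda_u\mathbb 1_{\mathcal A_u}]\le\frac1M\Big(\sum_u\mathbb E_0\bar\Lambda_u^2\Big)^{1/2}\le\sqrt{\frac{2^{\epsilon-1}}{1-\epsilon}}<\frac34.\qquad\square$$

### C.3 Proof of Theorem 5.1

Use a tree of maximal value $\tau$ from Lemma C.1. Say that a policy *succeeds at tolerance $g$* if

$$\mathrm{Fail}(\hat\pi)\le\alpha+g\quad\text{and}\quad\mathrm{Cert}(\hat\pi)\le\mathrm{OPT}(\alpha-g)+\frac{bg}{40\alpha}.$$

Since the covariate is constant, a policy is simply a distribution of $(z,r)$.

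**The complexity term.** Let $g_1=\alpha\tau/144$, and suppose $\tau>0$, so that $g_1=G/9$. Consider the laws $P_{\ell,p}$ with $p=\alpha+3G/4$. By (16), $\mathrm{OPT}(\alpha-g_1)=r_0$. Let $q(u)$ be the probability that the output policy's portfolio selects $u$. Averaging (17) over the policy shows that success at tolerance $g_1$ implies

$$\alpha+2G/9\ge\alpha+3G/4-G\,q(u_\ell),$$

and hence $q(u_\ell)>1/2$. The events $\{q(u)>1/2\}$ are disjoint. By Lemma C.3, success has probability below $3/4$ under some $P_{\ell,p}$.

**The confidence term.** Let $g_2=\alpha\,w_0(\log(1/\delta))/16$, and put $P^-=P_{0,\alpha-g_2}$ and $P^+=P_{0,\alpha+3g_2}$. By (16), success at tolerance $g_2$ under $P^-$ requires

$$\mathrm{Cert}(\hat\pi)\le r_0+\frac{bg_2}{40\alpha}.$$

By (17), success under $P^+$ requires $\mathrm{Cert}(\hat\pi)\ge r_0+2bg_2/(40\alpha)$. These are disjoint events determined by the output.

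The two laws differ only in the probabilities of the crash and calm states. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$n\,\mathrm{KL}(P^-,P^+)\le16ng_2^2\Big(\frac5\alpha+5\Big)\le\frac{120ng_2^2}\alpha\le\frac12\log\frac1\delta.$$

The Bretagnolle–Huber inequality states that $Q_1(A^c)+Q_2(A)\ge\frac12e^{-\mathrm{KL}(Q_1,Q_2)}$ for all laws $Q_1,Q_2$ and events $A$ (Tsybakov, 2009, Lemma 2.6). So under one of $P^-$ and $P^+$, the procedure is unsuccessful with probability at least $\sqrt\delta/4$.

**Conclusion.** By Lemma C.1, $g=\max\{g_1,g_2\}\ge c'\alpha\Gamma$ for a universal $c'>0$. Under some law in the family, the procedure is unsuccessful at tolerance $g$ with probability at least $\sqrt\delta/4$. Since $\mathrm{OPT}$ is nonincreasing, this proves the theorem with $c=c'/40$. $\square$

### C.4 Proof of Theorem 5.2

Take $J=0$ and a maximal set of $M$ points with $D$-distances greater than $b$. Then $M\ge\mathcal N(b/L)$. Use the tree having these points as the children of the root, or the one-node tree if $M=1$. Its value is $\tau=w_0(\log M)$.

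Define $g_1$, $g_2$ and the distributions as in Appendix C.3. In the definition of success, replace $bg/(40\alpha)$ by $b/64$. A non-randomized policy is a single pair $(z,r_0+t)$.

Under $P_{\ell,\alpha+3G/4}$, success at tolerance $g_1$ requires $t\le b/64$, by (16). The last claim of Lemma C.2 then forces $z$ to select $u_\ell$. By Lemma C.3, this has probability below $3/4$ for some $\ell$.

At tolerance $g_2$, success under $P^-$ requires $t\le b/64$. By Lemma C.2, success under $P^+$ requires $t>b/64$. The same testing bound therefore applies.

Finally, subadditivity gives $\max\{g_1,g_2\}\ge c\alpha\,w_0(\log(M/\delta))$, which is at least the tolerance in the theorem. $\square$
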